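# Riccati-Regularized Inverse Covariance Estimation: A Short Proof of the Sample Complexity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the Kullback-Leibler bound of Honorio and Jaakkola for precision matrices learnt with a squared Frobenius penalty under the spiked covariance model. The original argument imports an entrywise tail bound, takes a maximum over all entries and then passes through uniform convergence of the loss. Our argument uses one tangent inequality for the log-determinant and one scalar exponential moment, which Jensen's inequality transfers to the whole matrix. We recover the original constants for every sample size and confidence level, including a range in which the original concentration lemma fails. The same tangent inequality verifies the closed form of the estimator.

## 1 Introduction

Learning a Gaussian graphical model on $N$ variables from $T \ll N$ samples requires regularization. The squared Frobenius penalty is attractive in this regime, because the estimator can be read off a singular value decomposition of the data. This estimator was studied in (Honorio & Jaakkola, 2013), which we abbreviate as HJ. Theorems 1 and 2 of HJ give its closed form. Theorem 10 of HJ, which we take as the main theorem, bounds its excess Kullback-Leibler divergence under the spiked covariance model.

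In this paper, we prove all three statements in three short steps. First, we certify the known closed form with the inequality $\log u \le u-1$. Second, we control the sample covariance through a weighted average of scalar errors instead of their maximum. This removes the union bound, and no concentration theorem for scalars, vectors or matrices is imported. Finally, we evaluate the certificate of the first step at a rescaled ground truth and complete a square. The rescaling lets one calculation cover both small and large samples.

## 2 Background

Table 1 collects our notation.

Table 1: Notation.

| Notation | Description |
|---|---|
| $\mathbf A\succeq\mathbf 0$, $\mathbf A\succ\mathbf 0$ | $\mathbf A$ is symmetric with nonnegative, respectively positive, eigenvalues |
| $\langle\mathbf A,\mathbf B\rangle$ | $\mathrm{tr}(\mathbf A^\top\mathbf B)$, which is nonnegative when $\mathbf A,\mathbf B\succeq\mathbf 0$ |
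| $\Vert\mathbf A\Vert_{\mathfrak F}$ | $\sqrt{\langle\mathbf A,\mathbf A\rangle}$, which is at most $\mathrm{tr}(\mathbf A)$ when $\mathbf A\succeq\mathbf 0$ |
| $\Vert\mathbf A\Vert_2$ | largest singular value of $\mathbf A$ |
| $f(\mathbf A)$ | the result of applying $f$ to the eigenvalues of a symmetric $\mathbf A$ |
| $\mathbf A\#\mathbf B$ | matrix geometric mean, equal to $(\mathbf A\mathbf B)^{1/2}$ for commuting $\mathbf A,\mathbf B\succ\mathbf 0$ (Bhatia, 2007) |

Write $\mathcal L(\mathbf\Omega,\mathbf\Sigma)=\log\det\mathbf\Omega-\langle\mathbf\Sigma,\mathbf\Omega\rangle$. For $\widehat{\mathbf\Sigma}\succeq\mathbf 0$ and $\rho>0$, the *Riccati-regularized problem* of HJ is:

$$\max_{\mathbf\Omega\succ\mathbf 0}F(\mathbf\Omega),\qquad F(\mathbf\Omega)=\mathcal L(\mathbf\Omega,\widehat{\mathbf\Sigma})-\frac\rho2\|\mathbf\Omega\|_{\mathfrak F}^2 \tag{1}$$

HJ solve eq.(1) by perturbing $\widehat{\mathbf\Sigma}$ and invoking a theorem on Riccati equations (Lim, 2006). Direct derivations of the same formula appear in work on regression (Witten & Tibshirani, 2009), proximal algorithms (Wang et al., 2010) and ridge estimation (van Wieringen & Peeters, 2016). We claim no novelty for it.

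For the statistical bound, HJ rely on the entrywise tail bound in Lemma 1 of (Ravikumar et al., 2011). Later analyses of penalized likelihood include a general framework based on uniform convergence (Honorio & Jaakkola, 2014), oracle inequalities for positively homogeneous penalties (Zhuang & Lederer, 2017) and finite-sample expansions for Gaussian data (Spokoiny, 2024). The Frobenius error of a sample covariance can also be controlled with a Bernstein inequality in Hilbert space (Pinelis & Sakhanenko, 1986). Bounds in terms of the trace or the effective rank are given in (Bunea & Xiao, 2015; Puchkin et al., 2023).

The individual devices that we use are classical. We take the hyperbolic cosine of a norm from (Pinelis & Sakhanenko, 1986), although we do not need their inequality. Linearizing a square with an auxiliary Gaussian is a textbook step (Wainwright, 2019, Chapter 2). Averaging exponential moments by Jensen's inequality and completing the square against a ridge penalty are also standard. Our contribution is to combine these devices with the rescaling in Lemma 3 and Theorem 4, so that nothing else is needed.

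## 3 Problem Setup

We use the version of the spiked covariance model (Johnstone, 2001) considered by HJ.

**Definition 1.** *Let $\mathbf U^*\in\mathbb R^{N\times K}$ have orthonormal columns, let $\mathbf D^*\succ\mathbf 0$ be diagonal, and let $\beta^*>0$. The* spiked covariance model *$\mathcal P$ is the law of:*

$$\mathbf x=\mathbf U^*\mathbf D^{*1/2}\mathbf y+\sqrt{\beta^*/N}\,\boldsymbol\xi \tag{2}$$

*where $\mathbf z=(\mathbf y,\boldsymbol\xi)\in\mathbb R^{K+N}$ satisfies $\mathbb E[\mathbf z]=\mathbf 0$ and $\mathbb E[\mathbf z\mathbf z^\top]=\mathbf I$. Each entry of $\mathbf z$ is sub-Gaussian with parameter $\sigma$, i.e. $\mathbb E[e^{sz_i}]\le e^{\sigma^2s^2/2}$ for all real $s$.*

Unit variance forces $\sigma\ge1$. HJ also assume that $\mathbf y$ and $\boldsymbol\xi$ are independent, which we do not need. Given independent samples $\mathbf x^{(1)},\dots,\mathbf x^{(T)}$ from $\mathcal P$, we write:

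$$\widehat{\mathbf\Sigma}=\frac1T\sum_t\mathbf x^{(t)}\mathbf x^{(t)\top},\quad \mathbf\Sigma^*=\mathbb E[\mathbf x\mathbf x^\top],\quad \mathbf\Omega^*=\mathbf\Sigma^{*-1},\quad \tau=\mathrm{tr}(\mathbf\Sigma^*)=\mathrm{tr}(\mathbf D^*)+\beta^*$$

The *excess loss* is $\mathcal E(\mathbf\Omega)=\mathcal L(\mathbf\Omega^*,\mathbf\Sigma^*)-\mathcal L(\mathbf\Omega,\mathbf\Sigma^*)$. For $\delta\in(0,1)$, let:

$$\varepsilon_0=\sqrt{\frac{4\log(N+K)+2\log\frac4\delta}{T}},\qquad \gamma_0=40\Big(K\sqrt{\|\mathbf D^*\|_{\mathfrak F}}+\sqrt{\beta^*}\Big)^2\varepsilon_0 \tag{3}$$

Theorem 10 of HJ asserts that, with probability at least $1-\delta$, the solution $\widehat{\mathbf\Omega}$ of eq.(1) satisfies:

$$\mathcal E(\widehat{\mathbf\Omega})\le\gamma_0\Big(\tfrac14+\|\mathbf\Omega^*\|_{\mathfrak F}+\|\mathbf\Omega^*\|_{\mathfrak F}^2\Big) \tag{4}$$

Two conventions are implicit in that statement. The choice $\rho=2\gamma_0$ is made inside its proof, and the constant 40 corresponds to $\sigma=1$ in (Ravikumar et al., 2011). We treat every $\sigma$.

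HJ identify $\mathcal E(\widehat{\mathbf\Omega})$ with $\mathcal{KL}(\mathcal P\|\widehat{\mathcal Q})-\mathcal{KL}(\mathcal P\|\mathcal Q^*)$, where $\widehat{\mathcal Q}$ and $\mathcal Q^*$ are the centered Gaussians with precision matrices $\widehat{\mathbf\Omega}$ and $\mathbf\Omega^*$. With the usual normalization this difference, understood as $\mathbb E_{\mathcal P}[\log(d\mathcal Q^*/d\widehat{\mathcal Q})]$, equals $\mathcal E(\widehat{\mathbf\Omega})/2$. Thus eq.(4) bounds it under either normalization.

## 4 Closed Form and Sample Complexity

In this section, we prove the closed form and then eq.(4).

### 4.1 A Certificate for the Riccati Problem

We start by writing down the solution together with an inequality that certifies it.

**Theorem 2.** *For $\rho>0$, let $f(s)=\sqrt{\frac1\rho+\frac{s^2}{4\rho^2}}-\frac s{2\rho}$. The unique solution of eq.(1) is $\widehat{\mathbf\Omega}=f(\widehat{\mathbf\Sigma})$, and every $\mathbf\Omega\succ\mathbf 0$ satisfies:*

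$$\log\det\mathbf\Omega-\log\det\widehat{\mathbf\Omega}\le\langle\widehat{\mathbf\Sigma}+\rho\widehat{\mathbf\Omega},\ \mathbf\Omega-\widehat{\mathbf\Omega}\rangle \tag{5}$$

*Proof.* We have $f(s)>0$ and $1/f(s)=s+\rho f(s)$. Hence $\widehat{\mathbf\Omega}=f(\widehat{\mathbf\Sigma})$ is positive definite with inverse $\widehat{\mathbf\Sigma}+\rho\widehat{\mathbf\Omega}$. Summing $\log u\le u-1$ over the eigenvalues of $\widehat{\mathbf\Omega}^{-1/2}\mathbf\Omega\widehat{\mathbf\Omega}^{-1/2}$ gives eq.(5). That inequality rearranges to $F(\mathbf\Omega)\le F(\widehat{\mathbf\Omega})-\frac\rho2\|\mathbf\Omega-\widehat{\mathbf\Omega}\|_{\mathfrak F}^2$. □

Theorems 1 and 2 of HJ are two ways of writing $f(\widehat{\mathbf\Sigma})$. For the first, let $\mathbf S=\widehat{\mathbf\Sigma}+\eta\mathbf I$ with $\eta>0$. Then $(\frac1\rho\mathbf S)\#(\mathbf S^{-1}+\frac1{4\rho}\mathbf S)-\frac1{2\rho}\mathbf S=f(\mathbf S)$, which tends to $f(\widehat{\mathbf\Sigma})$ as $\eta\to0^+$. For the second, let $\widehat{\mathbf\Sigma}=\mathbf U\mathbf D\mathbf U^\top$ with $\mathbf U^\top\mathbf U=\mathbf I$ and $\mathbf D$ diagonal. Since $f(0)=\rho^{-1/2}$, we get $f(\widehat{\mathbf\Sigma})=\mathbf U\big(f(\mathbf D)-\rho^{-1/2}\mathbf I\big)\mathbf U^\top+\rho^{-1/2}\mathbf I$.

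### 4.2 Concentration by Averaging

Next we show that a rescaled sample covariance is close to the ground truth. The deviation $\varepsilon$ may be arbitrarily large.

**Lemma 3.** *Under Definition 1, for every $\varepsilon>0$, with probability at least $1-2e^{-T\varepsilon^2}$:*

$$\Big\|\frac{\widehat{\mathbf\Sigma}}{1+\varepsilon}-\mathbf\Sigma^*\Big\|_{\mathfrak F}\le17\sigma^2\tau\varepsilon \tag{6}$$

*Proof.* First, we bound a scalar moment. With $g$ an independent standard Gaussian:

$$\mathbb E[e^{z_i^2/(4\sigma^2)}]=\mathbb E[e^{gz_i/(\sqrt2\sigma)}]\le\mathbb E[e^{g^2/4}]=\sqrt2$$

The centered variable $v_{ij}=(z_iz_j-\mathbb E[z_iz_j])/(4\sigma^2)$ satisfies $|v_{ij}|\le\frac14+(z_i^2+z_j^2)/(8\sigma^2)$. By the Cauchy-Schwarz inequality, $\mathbb E[e^{|v_{ij}|}]\le e^{1/4}\sqrt2<2$. Therefore, for $|\lambda|\le1$:

$$\mathbb E[e^{\lambda v_{ij}}]\le1+\lambda^2\sum_{k\ge2}\frac{\mathbb E|v_{ij}|^k}{k!}\le1+\lambda^2\le e^{\lambda^2} \tag{7}$$

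Second, we average over the entries. Write eq.(2) as $\mathbf x=\sqrt\tau\,\mathbf B\mathbf P^{1/2}\mathbf z$, where $\mathbf B=[\mathbf U^*\ \ \mathbf I]$ and $\mathbf P=\frac1\tau\mathrm{diag}(\mathbf D^*,\frac{\beta^*}N\mathbf I)$. Note that $\|\mathbf B\|_2^2\le2$, and that the diagonal entries $p_i$ of $\mathbf P$ sum to one. Let $\mathbf V$ have entries $V_{ij}=\sum_tv_{ij}^{(t)}$, where $t$ indexes the samples. Then $\widehat{\mathbf\Sigma}-\mathbf\Sigma^*=\frac{4\sigma^2\tau}T\mathbf B\mathbf P^{1/2}\mathbf V\mathbf P^{1/2}\mathbf B^\top$, and so:

$$R\equiv\frac{T}{8\sigma^2\tau}\|\widehat{\mathbf\Sigma}-\mathbf\Sigma^*\|_{\mathfrak F}\le\sqrt{\textstyle\sum_{ij}p_ip_jV_{ij}^2}$$

The function $\cosh\sqrt s=\sum_ks^k/(2k)!$ is increasing and convex for $s\ge0$. By Jensen's inequality, independence of the samples and eq.(7):

$$\mathbb E[\cosh(\lambda R)]\le\sum_{ij}p_ip_j\,\mathbb E[\cosh(\lambda V_{ij})]\le e^{T\lambda^2} \tag{8}$$

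Finally, take $\lambda=\varepsilon/(1+\varepsilon)\le\min(1,\varepsilon)$. By Markov's inequality, the event $\lambda R>2T\varepsilon^2$ has probability at most $e^{T\varepsilon^2}/\cosh(2T\varepsilon^2)\le2e^{-T\varepsilon^2}$. Outside this event, the left side of eq.(6) is at most:

$$\frac{\|\widehat{\mathbf\Sigma}-\mathbf\Sigma^*\|_{\mathfrak F}+\varepsilon\|\mathbf\Sigma^*\|_{\mathfrak F}}{1+\varepsilon}\le16\sigma^2\tau\varepsilon+\tau\varepsilon\le17\sigma^2\tau\varepsilon\qquad\square$$

### 4.3 The Kullback-Leibler Bound

We now apply the certificate to the ground truth, rescaled by the same factor.

**Theorem 4.** *Under Definition 1, let $\varepsilon>0$ and $\gamma\ge17\sigma^2\tau\varepsilon$. With probability at least $1-2e^{-T\varepsilon^2}$, the solution of eq.(1) for $\rho=2\gamma$ satisfies:*

$$\mathcal E(\widehat{\mathbf\Omega})\le\gamma\Big(\tfrac14+\|\mathbf\Omega^*\|_{\mathfrak F}+\|\mathbf\Omega^*\|_{\mathfrak F}^2\Big) \tag{9}$$

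*Proof.* Let $\theta=1/(1+\varepsilon)$, $\mathbf H=\mathbf\Omega^*-\widehat{\mathbf\Omega}$ and $w=\|\mathbf\Omega^*\|_{\mathfrak F}$. By eq.(5) at $\mathbf\Omega=\theta\mathbf\Omega^*$:

$$\begin{aligned}\log\det\mathbf\Omega^*-\log\det\widehat{\mathbf\Omega}-N\log(1+\varepsilon)&\le\langle\widehat{\mathbf\Sigma}+\rho\widehat{\mathbf\Omega},\ \theta\mathbf\Omega^*-\widehat{\mathbf\Omega}\rangle\\&\le\langle\theta\widehat{\mathbf\Sigma}+\rho\widehat{\mathbf\Omega},\ \mathbf H\rangle\end{aligned}$$

where the last step adds $(1-\theta)\langle\widehat{\mathbf\Sigma}+\rho\mathbf\Omega^*,\widehat{\mathbf\Omega}\rangle\ge0$. Subtract $\langle\mathbf\Sigma^*,\mathbf H\rangle$, substitute $\widehat{\mathbf\Omega}=\mathbf\Omega^*-\mathbf H$ and complete the square:

$$\begin{aligned}\mathcal E(\widehat{\mathbf\Omega})&\le N\varepsilon+\langle\theta\widehat{\mathbf\Sigma}-\mathbf\Sigma^*+\rho\mathbf\Omega^*,\ \mathbf H\rangle-\rho\|\mathbf H\|_{\mathfrak F}^2\\&\le N\varepsilon+\frac{\big(\|\theta\widehat{\mathbf\Sigma}-\mathbf\Sigma^*\|_{\mathfrak F}+\rho w\big)^2}{4\rho}\end{aligned} \tag{10}$$

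On the event of Lemma 3 we have $\|\theta\widehat{\mathbf\Sigma}-\mathbf\Sigma^*\|_{\mathfrak F}\le\gamma$. For $\rho=2\gamma$, the last fraction is then at most $\frac\gamma2(\frac12+w)^2$, which is half of the right side of eq.(9). The other half covers $N\varepsilon=\varepsilon\langle\mathbf\Sigma^*,\mathbf\Omega^*\rangle\le\varepsilon\tau w\le\gamma w/17$. □

The main theorem of HJ follows by comparing constants.

**Corollary 5.** *Let $T\ge1$, $\delta\in(0,1)$ and $\rho=2\gamma_0$. If $\sigma=1$, or more generally $\sigma^2\le40/17$, then eq.(4) holds with probability at least $1-\delta$. For arbitrary $\sigma$, the same is true with $\sigma^2\gamma_0$ in place of $\gamma_0$.*

*Proof.* We have $2e^{-T\varepsilon_0^2}\le\delta$. Since $\mathrm{tr}(\mathbf D^*)\le K^2\|\mathbf D^*\|_{\mathfrak F}$, we also have $\gamma_0\ge40\tau\varepsilon_0$. Apply Theorem 4 with $\varepsilon=\varepsilon_0$. □

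### 4.4 Scope of the Bound

The proof is complete at this point. The following remarks explain the roles of the rescaling and of $\sigma$.

**Remark 6.** *Lemma 9 of HJ asserts that $\|\widehat{\mathbf\Sigma}-\mathbf\Sigma^*\|_{\mathfrak F}\le\gamma_0$ with probability at least $1-\delta$. The entrywise bound behind it is stated only for deviations below $8(1+4\sigma^2)=40$, which corresponds to $\varepsilon_0<1$. Without a restriction, that lemma is false. For Gaussian data and $T=1$, we have $\|\widehat{\mathbf\Sigma}-\mathbf\Sigma^*\|_{\mathfrak F}\ge x_1^2-\mathbb E[x_1^2]$. The $(1-\delta)$-quantile of the right side has order $\log\frac1\delta$ as $\delta\to0$, while $\gamma_0$ has order $\sqrt{\log\frac1\delta}$. Corollary 5 shows that eq.(4) nevertheless holds for all $T$ and $\delta$. The range $\varepsilon_0>1$ includes the sample size $T=3\log N$ used in the synthetic experiments of HJ.*

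**Remark 7.** *Some dependence on $\sigma$ is unavoidable. Let the entries of $\mathbf z$ be independent, equal to $\pm q^{-1/2}$ with probability $q/2$ each, and zero otherwise. When $\widehat{\mathbf\Sigma}=\mathbf 0$, Theorem 2 gives $\mathcal E(\widehat{\mathbf\Omega})=\tau\rho^{-1/2}+\frac N2\log\rho-\log\det\mathbf\Sigma^*-N$. With $\rho=2\gamma_0$ and $T\to\infty$, this diverges while the right side of eq.(4) tends to zero. For any fixed $T$, the event $\widehat{\mathbf\Sigma}=\mathbf 0$ has probability tending to one as $q\to0$.*

## 5 Concluding Remarks

The proof gives somewhat more than eq.(4). Theorem 4 allows $\gamma=17\sigma^2\tau\sqrt{\log(2/\delta)/T}$, which has no $\log(N+K)$ term and depends on the spikes only through the trace. Moreover, eq.(10) is deterministic and valid for every $\rho>0$, so the single event of Lemma 3 controls the whole solution path.

Neither eq.(4) nor eq.(9) is logarithmic in $N$ as a whole, because $\|\mathbf\Omega^*\|_{\mathfrak F}^2\ge(N-K)N^2/\beta^{*2}$ in this model. We have not tried to determine the sharp dependence of the excess loss on $N$.
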